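# What Sharpness Alone Controls in Deep Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sharpness does not control capacity unless it is paired with a norm. We ask what it controls by itself. For networks of bounded depth with nonnegative inputs and activations, and with arbitrary weights, we give two answers. Low worst-case sharpness makes a smoothed version of the network robust to $\ell_\infty$ attacks, at a radius that does not depend on the input dimension. On Boolean inputs, flat networks of constant depth and polynomial size can fit exactly the distributions that $\mathsf{AC}^0$ circuits can fit.

## 1 Introduction

Flat minima are widely believed to represent simple functions, and several training methods seek them explicitly [10, 17]. Neyshabur, Bhojanapalli, McAllester and Srebro [19] compare three explanations of generalization: norms, robustness, and the sharpness of Keskar et al. [16]. They observe that sharpness changes when the weights are rescaled (see also [9]), and conclude that it controls capacity only together with a norm.

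Does sharpness alone then say anything about the function that is computed? Can every network be made flat at a moderate cost in size? Does flatness imply robustness?

Two features of the definition stand in the way. The weights are unbounded, so no margin or Lipschitz constant is available. Also, sharpness is the maximum of an *average* loss. One perturbation must serve for all examples, whereas an attack on robustness is chosen separately for each example.

Consider a network with $d$ layers and $N$ units whose loss and sharpness at radius $\alpha$ are small, and let $K=O(\log^2 N/\alpha)^d$. We show the following.

- A vote over random perturbations of the network is correct on most examples, even if an adversary who sees the example multiplies every input and weight by its own factor in $e^{\pm 1/(4K)}$. This follows from a Lipschitz bound that holds for every network and is tight up to $C^d$.
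- On Boolean inputs, the network's accuracy is matched by a function concentrated on Fourier degrees $O(K)$. Hence fitting the parity of $n$ bits forces $\alpha=O(n^{-1/d}\log^2N)$, and at fixed depth and radius flat networks are learnable in quasi-polynomial time under the uniform distribution.
- At constant depth and polynomial size, flat ReLU networks and $\mathsf{AC}^0$ circuits are equally accurate, for every fixed radius $\alpha\in(0,1)$.

Earlier work derives robustness from flatness through local expansions of the loss [22, 24]. The radius of Walter et al. [24] depends on the Lipschitz constant of the feature map. Randomized smoothing [8] needs no such constant, but at a fixed noise level it certifies an $\ell_\infty$ radius of order $n^{-1/2}$. Blum et al. [3] show that no input noise does better for all base classifiers. We avoid this barrier by placing the noise inside the network and using its depth.

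The closest predecessor of our Boolean results is the study of imprecise threshold gates by Hajnal et al. [13]. Their gates are Boolean, and the circuit must tolerate errors chosen separately for each input. Hahn and Rofin [12] relate sharpness to sensitivity in transformers, through layer normalization.

Our proofs borrow three ideas. A sum can be estimated by an extremum of exponential variables [6, 2]. Random constant-depth formulas can count approximately [21, 1]. The switching lemma [14] bounds degree, sensitivity and the ability to distinguish biased coins [18, 4, 7]. The new step is to build a min–max circuit whose counting errors have, on every input, the law of one and the same random weight perturbation.

### Notation

A network has $d$ layers and $N$ units, not counting the inputs $x\in[0,\infty)^n$. Unit $v$ outputs $a_v=\psi_v(\sum_u w_{vu}a_u)$, where $u$ ranges over the preceding layer and $\psi_v:\mathbb R\to[0,\infty)$ is any measurable function. The last layer is a single unit, with output $f_w(x)\in\{0,1\}$. In a *ReLU network* the hidden activations are $\phi(z)=\max\{0,z\}$ and the last one is $\mathbf 1[z>0]$. Biases are supplied by constant inputs or units.

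We write $L$ for the $0/1$ loss under a distribution on pairs $(x,y)$, which may be the empirical or the population distribution. As in [19], sharpness is
$$\zeta_\alpha(w)=\sup_{|\nu_i|\le\alpha(|w_i|+1)}L(w+\nu)-L(w).$$
For vectors with the same signs and zeros, $\operatorname{dist}(z,z')=\max_{i:z_i\ne0}|\ln(z_i/z_i')|$. The letters $c,C$ denote positive absolute constants.

## 2 Sharpness Without Norms

### 2.1 Scale

Multiplying the weights of a ReLU network by $t$ preserves its predictions and in effect replaces $|w_i|+1$ by $|w_i|+1/t$. The part of sharpness that survives is
$$R_\alpha(w)=\sup_{|\nu_i|\le\alpha|w_i|}L(w+\nu)\ \le\ L(w)+\zeta_\alpha(w),$$
an $\ell_\infty$ version of the adaptive objective of [17]. Conversely, suppose that on a finite set of inputs the last preactivation has the correct strict sign whenever $|\nu_i|\le\alpha|w_i|$. By compactness, a large multiple of $w$ then has $L=\zeta_\alpha=0$.

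We probe this box with a random perturbation. Write $w=w^+-w^-$ with $w^\pm\ge0$. Unless stated otherwise these are the positive and negative parts. Give each unit two *gains*, and set
$$w^G_{vu}=G_v^+w^+_{vu}-G_v^-w^-_{vu},\qquad F_w(x)=\Pr_G[f_{w^G}(x)=1].$$
The $2N$ gains are independent, with $\Pr[G>t]=\exp(-t^k)$ for an integer $k\ge1$. Given $\alpha,\delta\in(0,1)$, we take
$$\ell=\lceil\log_2(4N/\delta)\rceil,\qquad k=\lceil\ell/\alpha\rceil,\qquad K=(2^{14}k\ell)^d. \tag{1}$$
Both $\Pr[G<1-\alpha]$ and $\Pr[G>1+\alpha]$ are at most $e^{-\alpha k}$. So all gains lie in $[1-\alpha,1+\alpha]$ with probability at least $1-\delta$, and
$$\mathbb E_{(x,y)}|F_w(x)-y|=\mathbb E_G\,L(w^G)\le R_\alpha(w)+\delta. \tag{2}$$

### 2.2 Robustness

**Theorem 1.** *Let $k\ge\ell\ge\log_2(4N)$ be integers and put $B_d=(2^{14}k)^d\ell^{d-1}$. For every architecture and all weights and inputs,*
$$|F_w(x)-F_{w'}(x')|\le B_d\,\big(\operatorname{dist}(x,x')+\operatorname{dist}(w,w')\big).$$
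*When $w'=w$, this holds for any splitting $w=w^+-w^-$, and $\operatorname{dist}(x,x')$ may be replaced by the distance between the vectors of first-layer sums $\sum_uw^\pm_{vu}x_u$ and $\sum_uw^\pm_{vu}x'_u$.*

For comparison, a change of measure in the style of PAC-Bayes pays a KL divergence of order $Nk^2\eta^2$ to move all gains by relative amounts $\eta$. That gives a Lipschitz constant of order $k\sqrt N$. Theorem 1 replaces $\sqrt N$ by $O(k\log N)^{d-1}$.

**Corollary 2.** *Use the parameters (1) and predict $\mathbf 1[F>1/2]$.*

1. *Outside a set of examples of probability at most $4(R_\alpha(w)+\delta)$, the prediction equals $y$ at all $(w',x')$ with $\operatorname{dist}(x,x')+\operatorname{dist}(w,w')\le1/(4K)$.*
2. *Add $1/2$ to both $w^+$ and $w^-$ in the first layer. Let $\bar x=\|x\|_1/n$, and let $\omega$ be the largest mean absolute incoming weight of a first-layer unit. Outside a set of probability at most $4(L(w)+\zeta_\alpha(w)+\delta)$, the prediction equals $y$ at all $x'\ge0$ with*
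$$\|x'-x\|_\infty\le\frac{\bar x}{8K(1+2\omega)}.$$

*Proof.* By (2) and Markov's inequality, $|F_w(x)-y|<1/4$ outside a set of the stated probability. Theorem 1 gives part 1.

In part 2, gains in $[1-\alpha,1+\alpha]$ move $w_i$ by at most $\alpha(|w_i|+1)$, so (2) holds with $L+\zeta_\alpha$ in place of $R_\alpha$. Each first-layer sum is at least $n\bar x/2$ and changes by at most $n(\omega+\frac12)\|x'-x\|_\infty$. Its logarithm therefore changes by at most $1/(4K)$. ∎

Nonnegative inputs, such as pixel intensities, are needed here. For Gaussian $x$ with label $\mathbf 1[\sum_ix_i>0]$, the linear predictor has $R_\alpha=O(\alpha)$. Yet subtracting the mean of $x$ erases the label and moves each coordinate by only about $n^{-1/2}$.

### 2.3 Degree and Learnability

We now present a string $s\in\{0,1\}^n$ to the network as $x=(s,\mathbf 1-s,1)$. Fourier coefficients are $\hat g(S)=\mathbb E_s[g(s)\prod_{j\in S}(2s_j-1)]$, with $s$ uniform.

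**Theorem 3.** *For every network and every distribution on pairs $(s,y)$, there is a function $g:\{0,1\}^n\to\{0,1\}$ with*
$$L(g)\le R_\alpha(w)+2\delta\qquad\text{and}\qquad\sum_{|S|\ge5K}\hat g(S)^2\le\delta^2 .$$

**Corollary 4.** *Let $s$ be uniform.*

1. *If $y$ is the parity of $s$ and $n\ge5K$, then $R_\alpha(w)\ge\frac12-3\delta$. In particular, $R_\alpha(w)\le\frac14$ requires $\alpha\le Cn^{-1/d}\log^2(2N)$.*
2. *For arbitrary labels, an algorithm using random examples and time $\operatorname{poly}(n^{K},1/\delta)$ returns a predictor with expected error at most $\inf_wR_\alpha(w)+4\delta$. The infimum is over all networks with $d$ layers and $N$ units.*

*Proof.* The error of $g$ on parity is $\frac12\pm\hat g([n])$, which gives part 1 (take $\delta=1/16$ for the second claim). For part 2, the function $2g-1$ is within $2\delta$ in $L_2$ of a polynomial of degree $5K$, so Lemma 6 applies. ∎

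Thus a predictor, not necessarily a network, can match the global optimum of the sharpness-aware objective in quasi-polynomial time when $d,\alpha,\delta$ are fixed. The algorithms of [11, 5] for general ReLU networks take time exponential in the norms or in the number of units.

### 2.4 Circuits

By a circuit we mean one with AND, OR and NOT gates of unbounded fan-in.

**Theorem 5.** *Fix $d$ and $\alpha,\delta\in(0,1)$.*

1. *The function $g$ of Theorem 3 has a circuit of depth $O(d)$ and size $\operatorname{poly}(n+N)$.*
2. *Every circuit of depth $d$ and size $S$ is computed by a ReLU network of depth $O(d)$ and size $\operatorname{poly}(n+S)$ whose predictions are unchanged by all perturbations $|\nu_i|\le\alpha(|w_i|+1)$.*

A lookup table for a training set is a circuit, so part 2 agrees with the conclusion of [19] about capacity. For the same reason, Theorem 3 and part 1 are informative for population sharpness, or for samples too large to tabulate. Theorem 1 and Corollary 2 have no such restriction.

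## 3 Investigating Tightness

The bounds above are exponential in depth. In this section we show that each must be. The constructions are in Appendix A.

### The Lipschitz Constant

**Proposition 6.** *Fix $d\ge2$, and measure Lipschitz constants in $x$ with respect to $\operatorname{dist}$.*

1. *For each $k\ge5$, some ReLU network with $O(d^2k^{2d})$ units has $F_w$ with Lipschitz constant at least $(k/6)^d$.*
2. *For large $h$ and $\ln h\le k\le h^{1/(10d)}$, some network of $N=(d-1)h+2$ threshold and constant units has $F_w$ with Lipschitz constant at least $c^dk^d(\log N)^{d-1}$.*

So Theorem 1 is tight up to $C^d$, including its logarithms, and the power of $k$ is needed already for ReLU networks.

### The Robust Radius

One might hope that a different classifier derived from a flat network is robust at radius about $\alpha$. In general no classifier is.

**Proposition 7.** *For $\alpha\le c$ and every integer $t\ge1$, there are a distribution and a ReLU network of depth $2t+7$ and size $\alpha^{-O(t)}$ with $R_\alpha\le1/20$, such that input perturbations of distance at most $(C\alpha)^{t/2}$ make every classifier err with probability at least $1/2$.*

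### Parity

**Proposition 8.** *Let $q\ge2$. With arbitrary activations, the parity of $n=q^d$ bits has a network of depth $d$ with $R_\alpha=0$ at $\alpha=1/(3q)$. The parity of $n=q^t$ bits has a ReLU network of depth $2t+1$ with $L=\zeta_\alpha=0$ at $\alpha=1/(28q)$. Both have $O(n)$ units.*

Thus Corollary 4 gives the largest flat radius for parity up to a factor $O(\log^2N)$. For ReLU networks of polynomial size it is $n^{-\Theta(1/d)}$.

## 4 Bounding Sensitivity

We first replace sums by minima and maxima. Let $c_1<c_2<\cdots$ be the points of a Poisson process on $(0,\infty)$ with intensity $z^{k-1}/(k-1)!$, and let $Z_{ru}$ be independent standard exponentials. We call these variables a *seed*. For a nonnegative vector $b$, and with $M=2^{8k}$, define
$$A_\infty(b)=\inf_{r\ge1}\ \max_u\frac{c_rb_u}{Z_{ru}},\qquad A_M(b)=\min_{r\le M}\ \max_u\frac{c_rb_u}{Z_{ru}}.$$

**Lemma 1.** *For every $b\ge0$, the variable $A_\infty(b)$ has the law of $G\sum_ub_u$, and $\Pr[A_M(b)\ne A_\infty(b)]\le3\cdot4^{-k}$.*

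Draw independent seeds for the $2N$ sums of the network. In the *min–max network*, unit $v$ computes
$$\psi_v\Big(A_M^{v,+}\big((w^+_{vu}a_u)_u\big)-A_M^{v,-}\big((w^-_{vu}a_u)_u\big)\Big).$$
Let $g$ denote its output. Fix an input, and use $A_\infty$ in place of $A_M$ for a moment. The seeds of a layer are independent of the preceding activations. By Lemma 1 and induction, the activations therefore have the same joint law as under $w^G$. A union bound over the $2N$ truncations gives
$$|\mathbb E\,g(x)-F_w(x)|\le6N4^{-k}\qquad\text{for every }x. \tag{3}$$
The two random networks may have very different joint laws across inputs. The expected loss depends only on the law at each single input, which is why one perturbation for the whole data set is enough.

A *$p$-restriction* $\rho$ independently leaves each bit free with probability $p$, and otherwise sets it uniformly at random. Let $\operatorname{DT}$ denote decision tree depth, with arbitrary real values allowed at the leaves.

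**Lemma 2.** *Let $k\ge\ell\ge\log_2(4N)$. Fix the seeds of a min–max network with $d$ layers and at most $N$ units. Suppose each of its inputs is a function of at most two bits of $s\in\{0,1\}^m$. For a $(1/B_d)$-restriction $\rho$ and every integer $t\ge0$,*
$$\Pr_\rho[\operatorname{DT}(g|_\rho)>2t]\le2^{-t}+4N4^{-\ell}.$$

**Lemma 3.** *In the setting of Lemma 2, suppose $m\le2N$, and let $H(s)=F_w(x(s))$. Then $\sum_j|\hat H(\{j\})|\le3B_d$.*

**Proof of Theorem 1.** Put $\eta=\operatorname{dist}(x,x')+\operatorname{dist}(w,w')$. We pass from $(w,x)$ to $(w',x')$ one layer at a time, changing the input together with the first layer.

Consider the step for layer $i$, and condition on the gains of the earlier layers. Layer $i$ has $m\le2N$ sums of nonnegative terms. The step multiplies sum $j$ by $e^{\mu_j}$, where $|\mu_j|\le\eta$. This is the only way in which the perturbation enters, so the argument also proves the last sentence of the theorem.

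Write the gains of layer $i$ as $Z_j^{1/k}$, with $Z_j$ standard exponential. For $\theta\in[0,1]$, let $H_\theta(Z)$ be the probability of output $1$, over the later gains, when sum $j$ is multiplied by $e^{\theta\mu_j}Z_j^{1/k}$. Put $\Phi(\theta)=\mathbb E H_\theta(Z)$. The factor $e^{\theta\mu_j}$ amounts to giving $Z_j$ the mean $e^{k\theta\mu_j}$. Differentiating the exponential densities, which is legitimate for any bounded measurable integrand, gives
$$\Phi'(\theta)=k\sum_j\mu_j\,\mathbb E[(Z_j-1)H_\theta(Z)].$$
For $i=d$ there are two terms, so $|\Phi'|\le2k\eta$.

For $i<d$, generate $Z$ by drawing two independent copies $Z^0,Z^1$ and uniform bits $s$, and setting $Z_j=Z_j^{s_j}$. The unused variable $Z_j^{1-s_j}$ has mean $1$ and is independent of $Z$. Write $H(s)=H_\theta(Z)$ for fixed $Z^0,Z^1$. Then
$$\mathbb E[(Z_j-1)H_\theta(Z)]=\mathbb E[(Z_j^{s_j}-Z_j^{1-s_j})H(s)]=\mathbb E\big[(Z_j^1-Z_j^0)\,\hat H(\{j\})\big].$$
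Given $Z^0,Z^1$, each activation in layer $i$ is a nonnegative function of two bits of $s$. Lemma 3 therefore applies to the last $d-i$ layers. The expected maximum of $4N$ standard exponentials is at most $1+\ln(4N)\le2\ell$, so
$$|\Phi'(\theta)|\le k\eta\cdot2\ell\cdot3B_{d-i}.$$
Integrating over $\theta$ and summing over the layers bounds the total change by
$$\eta\Big(2k+6k\ell\sum_{j=1}^{d-1}B_j\Big)\le\eta B_d.\qquad∎$$

**Proof of Theorem 3.** By (2), (3) and $6N4^{-k}\le\delta$, we have $\mathbb E L(g)\le R_\alpha(w)+2\delta$. Fix seeds for which $L(g)$ is at most this value.

Apply Lemma 2 with $t=2\ell$. A set $S$ with $|S|\ge(4\ell+1)B_d$ keeps at least $4\ell+1$ free bits with probability at least $1/2$, because an integer mean of a binomial is also its median. A decision tree of depth $4\ell$ has degree at most $4\ell$. By Lemma 5,
$$\frac12\sum_{|S|\ge(4\ell+1)B_d}\hat g(S)^2\le\mathbb E_\rho\sum_{|T|>4\ell}\widehat{g|_\rho}(T)^2\le\Pr[\operatorname{DT}(g|_\rho)>4\ell]\le5N4^{-\ell}\le\frac{\delta^2}2 .$$
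Finally, $(4\ell+1)B_d\le5K$. ∎

**Proof of Theorem 5.** For fixed $\alpha,\delta$ we have $M=\operatorname{poly}(N)$. Suppose every unit of a layer takes at most $V$ values on the cube. Then each $A_M$ in the next layer takes at most $U=M(2n+1+N)V$ values, and each unit there takes at most $U^2$. Since $V=2$ at the input and $d$ is fixed, all these numbers are polynomial.

Use one wire for each event $\{a_u=a\}$. The event $\{A_M\le z\}$ is an OR over $r$, of an AND over $u$, of an OR of such wires. Two consecutive thresholds determine $\{A_M=z\}$. The event $\{a_v=a\}$ is an OR over pairs of values of the two estimates of $v$. Each layer thus costs constant depth and polynomial size, which proves part 1.

For part 2, rewrite the circuit as a layered circuit of NOR gates, of depth $O(d)$ and polynomial size. Carry the constant input through the layers by a chain of units $\kappa$ with weight $1$. Put $\beta=(1-\alpha)/(1+\alpha)$, and implement a NOR gate by $\phi(\kappa-2\beta^{-2}\sum_ua_u)$.

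Under any perturbation $|\nu_i|\le\alpha|w_i|$, induction shows that a false gate has a strictly negative preactivation, and that a true gate outputs at least $\beta$ times the $\kappa$ of its own layer. Use the last gate as the output unit, and rescale as in Section 2.1. ∎

## 5 Conclusion

Rescaling removes only the additive part of sharpness. The remaining part does not bound capacity, but at bounded depth it gives robustness after smoothing and limits the network to the accuracy of $\mathsf{AC}^0$ circuits. These results are asymptotic: our constants are far too large to certify a trained network. For ReLU networks we have not determined the constant in the exponent, either of the flat radius for parity or of the best robust radius that flatness guarantees.

## A Proofs

### A.1 Proof of Lemma 1

Let $A=\sum_ub_u$. We may assume $A>0$. Given $c_r=z$, the $r$th maximum is at most $y$ with probability $\prod_ue^{-zb_u/y}=e^{-zA/y}$. The number of maxima that are at most $y$ is therefore Poisson with mean
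$$\int_0^\infty\frac{z^{k-1}}{(k-1)!}e^{-zA/y}\,dz=(y/A)^k.$$
So the infimum is attained, and $\Pr[A_\infty>y]=\exp(-(y/A)^k)$.

If $A_M\ne A_\infty$, one of three events occurs.

- No maximum is at most $2A$. This has probability $\exp(-2^k)\le4^{-k}$.
- Some maximum with $c_r>12k$ is at most $2A$. The expected number of these is $\int_{12k}^\infty\frac{z^{k-1}}{(k-1)!}e^{-z/2}dz\le e^{-3k}4^k\le4^{-k}$.
- More than $M$ points lie in $(0,12k]$. Their expected number is $(12k)^k/k!\le(12e)^k$, so this has probability at most $(12e/256)^k\le4^{-k}$. ∎

### A.2 Proof of Lemma 2

We apply two independent restrictions for each layer. Suppose a layer has $h$ units, and its inputs currently have decision trees of depth at most $D$. We take $D=2$ for the first layer and $D=4\ell$ afterwards.

First apply a $1/(18D)$-restriction. By Lemma 4, all $2hM$ inner maxima get depth at most $10k$, except with probability $2hM2^{-10k}=2h4^{-k}$.

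Next apply a $1/(180k)$-restriction. By Lemma 4 again, all $2h$ outer minima get depth at most $2\ell$, except with probability $2h4^{-\ell}$. Each unit is a function of two minima, so it has depth at most $4\ell$, whatever its activation.

In the last layer we ask instead that both minima have depth at most $t$. This fails with probability at most $2\cdot2^{-t-1}$. The failure probabilities sum to at most $2^{-t}+4N4^{-\ell}$.

The restrictions compose to a $p$-restriction with $1/p=6480k\,(12960k\ell)^{d-1}\le B_d$. One further restriction makes the rate exactly $1/B_d$, and cannot increase the depth. ∎

### A.3 Proof of Lemma 3

Fix the seeds. Since $\operatorname{DT}\le m\le2N$ and $4^\ell\ge16N^2$, Lemma 2 gives
$$\mathbb E_\rho\operatorname{DT}(g|_\rho)\le\sum_{j=0}^{m-1}\big(2^{-\lfloor j/2\rfloor}+4N4^{-\ell}\big)\le\tfrac92 .$$
For a $\{0,1\}$-valued decision tree, the coefficient on $\{j\}$ is at most half the probability that bit $j$ is queried, in absolute value. These absolute values therefore sum to at most half the depth. By Lemma 5, $\sum_j|\hat g(\{j\})|\le\frac94B_d$.

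Now average over the seeds. By (3), replacing $\mathbb Eg$ by $H$ adds at most $6mN4^{-k}<1$ to the sum. ∎

### A.4 Proof of Proposition 6

We use the identity $\Pr[AG>BG']=A^k/(A^k+B^k)$ for independent gains $G,G'$.

*Part 1.* Each hidden layer has $h$ copies of $\phi(A-B)$ and $h$ copies of $\phi(B-A)$. Here $A,B$ are the averages of the two groups in the preceding layer, or the two inputs. The output is $\mathbf 1[A>B]$.

Let $\mu=\mathbb EG\ge\frac12$. We have $\mathbb EG^2\le2$ and $\mathbb E|G-G'|=2\mu(1-2^{-1/k})\le2\mu/k$. Given $A>B$, the next averages satisfy
$$\mathbb E[A'-B']=\mu(A-B),\qquad\mathbb E[A'+B']=\mathbb E|AG-BG'|\le\mu(A-B)+\mu(A+B)/k.$$
Suppose the contrast $(A-B)/(A+B)$ is at least $r$, where $r\le1/k$. By Chebyshev's inequality, $A'$ and $B'$ are within $\mu(A-B)/4$ of their means, except with probability $C/(hr^2)$. The new contrast is then at least $r/(3r+2/k)\ge kr/5$.

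Take $r_0=k^{-1}(5/k)^{d-1}$, and let $h$ be a large constant times $d/r_0^2$. On the input $(1+r_0,1-r_0)$, the last contrast is at least $1/k$ with probability at least $0.9$. Hence $F_w\ge0.9/(1+e^{-2})>3/4$. By symmetry, $F_w\le1/4$ on the swapped input. The two inputs are at distance at most $3r_0$, so the Lipschitz constant is at least $1/(6r_0)\ge(k/6)^d$.

*Part 2.* Put $\lambda=\frac14\ln h$ and $A_*=\lambda^{-1/k}$. Each hidden layer has $h$ copies of $\mathbf 1[A>1]$. In the first layer $A$ is the input. Afterwards it is $A_*e^\lambda$ times the fraction of the preceding copies that fire. The output is $\mathbf 1[A-A_*>0]$, using one constant unit.

If $A=A_*e^\eta$, the next ratio $A'/A_*$ has mean $\exp(\lambda(1-e^{-k\eta}))$ and variance at most $h^{-1/2}$. Let $r\le1/k$ and $r'=\lambda kr/4\le1/k$. If $\eta\ge r$, the mean is at least $e^{2r'}\ge e^{r'}+r'$. If $\eta\le-r$, it is at most $e^{-4r'}\le e^{-r'}-r'/4$. So the next value of $\eta$ is at least $r'$, respectively at most $-r'$, except with probability $16h^{-1/2}/r'^2$.

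Start from $\eta=\pm r_0$, with $r_0=k^{-1}(4/(\lambda k))^{d-1}\ge h^{-1/5}$. The failure probabilities sum to $o(1)$, and otherwise the last $\eta$ is at least $1/k$, respectively at most $-1/k$. The two values of $F_w$ thus differ by at least $\frac{e-1}{e+1}-o(1)$, at distance $2r_0$. ∎

### A.5 Proofs of Propositions 7 and 8

**A counting block.** Let $\alpha\le1/(28q)$, fix a perturbation $|\nu_i|\le\alpha|w_i|$, and carry a constant unit $\kappa$ through the layers. A group of units *represents* the bit $0$ if its sum is $0$, and the bit $1$ if its sum is within a factor $1\pm3\alpha$ of the $\kappa$ of its layer. Two ReLU layers compute any symmetric function of at most $q$ represented bits, as follows.

Let $S$ be the total of the groups. For each accepted count $j$, form
$$P_j=\phi\big(S-(j+\tfrac12)\kappa\big),\qquad Q_j=\phi\big((j-\tfrac12)\kappa-S\big),\qquad I_j=\phi\big(\kappa'-8P_j-8Q_j\big),$$
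where $\kappa'$ is the next constant unit. The preactivations of $P_j$ and $Q_j$ differ from their ideal values by at most $7\alpha q\kappa\le\kappa/4$. So $P_j+Q_j$ is zero if the count is $j$, and at least $\kappa/4$ otherwise. In the first case $I_j\in(1\pm\alpha)\kappa'$, and in the second $I_j=0$. The group of all $I_j$ therefore represents the function. An output unit reads a represented bit, with a strict sign, by comparing its sum with $\kappa/2$.

**Proposition 8.** For the first claim, use a $q$-ary tree in which each unit sums its children and outputs the parity of the nearest integer. A perturbation moves each sum by at most $1/3$. For the second, use a $q$-ary tree of counting blocks, and rescale as in Section 2.1. ∎

**Proposition 7.** Let $q$ be the largest odd integer at most $1/(28\alpha)$. Suppose $q$ independent bits each equal $y$ with probability at least $\frac12+\beta$. Then their majority equals $y$ with probability at least $\frac12+c_0\min\{1,\sqrt q\beta\}$, for an absolute constant $c_0\le\frac12$. Indeed, the derivative of this probability in $\beta$ is $q\binom{q-1}{(q-1)/2}(\frac14-\beta^2)^{(q-1)/2}$, which is of order $\sqrt q$ for $\beta\le1/(2\sqrt q)$.

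Put $n=q^{t+1}$ and $r=(c_0\sqrt q)^{-t}\le1/4$. Draw independent uniform bits $y,s_1,\dots,s_n$ and independent $u_i$ uniform on $[1,2]$. The input is $(z,s,1)$, where
$$z_i=u_i+r(2y-1)(2s_i-1).$$
Replacing $z$ by $u$ moves the input a distance at most $2r\le(C\alpha)^{t/2}$ and makes it independent of $y$. Every classifier then errs with probability $1/2$.

The network first computes $\phi(\kappa-T\phi(\frac32-z_i))$ with $T=400n$, and passes $s_i$ through a one-bit block. Under a fixed perturbation, the former represents $b_i=\mathbf 1[z_i\ge\tau_i]$ for some $\tau_i\in[\frac54,\frac74]$, unless $z_i\in(\tau_i-4/T,\tau_i)$. These exceptions have total probability at most $1/100$.

A block then computes $e_i=\mathbf 1[b_i=s_i]$. Given $y$, these bits are independent, and whatever the thresholds $\tau_i$ are,
$$\Pr[e_i=y\mid y]=\tfrac12\big[(2-\tau_i+r)+(\tau_i+r-1)\big]=\tfrac12+r.$$
Next, $t$ levels of majority blocks raise the advantage to at least $c_0$. One more level reduces the error to $e^{-2c_0^2q}\le1/100$, by Hoeffding's inequality. The depth is $2+2+2(t+1)+1$, and the size is $O(n)$. ∎

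## B Supporting Results

**Lemma 4** (Håstad's switching lemma). *Let $g$ be the maximum or the minimum of finitely many real-valued decision trees of depth at most $D$, where $D\ge1$. For a $1/(18D)$-restriction $\rho$ and every integer $t\ge1$, we have $\Pr[\operatorname{DT}(g|_\rho)\ge t]\le2^{-t}$.*

*Proof.* Each leaf is a conjunction of at most $D$ literals. List the leaves of all the trees by decreasing value for a maximum, or by increasing value for a minimum. Then $g$ is the value of the first satisfied conjunction.

The canonical decision tree of such a list repeatedly takes the first conjunction that is not yet falsified, queries its free variables, and stops if it is satisfied. It therefore determines $g|_\rho$. By [23, Lemma 1], under a $p$-restriction with $p<1/9$ its height is at least $t$ with probability at most $(9pD)^t$. ∎

**Lemma 5** ([18]; [20, Chapter 4]). *Let $\rho$ be a $p$-restriction with free set $J$, and view $g|_\rho$ as a function on the whole cube. Then*
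$$\mathbb E\,\widehat{g|_\rho}(T)=p^{|T|}\hat g(T),\qquad\mathbb E\,\widehat{g|_\rho}(T)^2=\sum_S\Pr[S\cap J=T]\,\hat g(S)^2 .$$

**Lemma 6** (Kalai et al. [15]). *Suppose every member of a class of $\pm1$-valued functions of $n$ variables is within $\varepsilon$, in $L_2$ of the input distribution, of a polynomial of degree $D$. For arbitrary labels, $L_1$ polynomial regression uses $\operatorname{poly}(n^D,1/\varepsilon)$ time and examples, and returns a classifier whose expected error exceeds the best error in the class by at most $\varepsilon$.*
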